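# Domination Inequality and the Exact Error of the Dantzig Selector

Claude

*Autonomous unpublished manuscript*

## Abstract

Restricted isometry conditions bound the error of the Dantzig selector, but they do not say what the error is, and their constants are hard to compute. We determine the error for Gaussian designs with comparable numbers of measurements and unknowns. For independent entries, the mean squared error and the empirical distribution of the estimator converge to limits given by the unique solution of a system in six unknowns. For correlated designs, we estimate the error from the data at rate $\sqrt{\log n/n}$. We also give a correction that makes the whole estimator Gaussian up to a remainder of $\ell_2$ norm $O(\sqrt{\log n})$. No sparsity is assumed. The main tool, called the Domination Inequality, compares the joint law of the primal and dual solutions with a Gaussian law and loses only a polynomial factor.

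**Keywords:** Dantzig selector, $\ell_1$ minimization, exact risk, debiasing, Kac–Rice formula.

## 1 Introduction

A central question in compressed sensing is how accurately $\ell_1$ minimization reconstructs a signal $\beta\in\mathbb R^p$ from measurements

$$y=\Phi\beta+z,\qquad z\sim N(0,\sigma^2\mathrm{Id}_n).\tag{1}$$

The Dantzig selector of Candès and Tao [9] is the linear program

$$\hat\beta=\arg\min\{\|\gamma\|_1:\ \|\Phi^T(y-\Phi\gamma)\|_\infty\le\lambda\}.\tag{2}$$

Its analysis has mostly relied on the restricted isometry and orthogonality constants $\delta$ and $\theta$, or on related quantities. Cai, Wang and Xu [7] treated a $k$-sparse $\beta$, unit columns and $\lambda=\sigma\sqrt{2\log p}$. Their Shifting Inequality gives, with high probability,

$$\|\hat\beta-\beta\|_2\le\frac{\sqrt{10k}\,\lambda}{1-\delta_{1.25k}-\theta_{k,1.25k}}\tag{3}$$

whenever the denominator is positive. See [6] for restricted eigenvalue bounds and [8] for sharp conditions on $\delta$. As [7] points out, such conditions are hard to check, and one turns to random matrices. Two questions then remain. What is the actual error for a random matrix? Can it be read off from the data?

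For the Lasso, both have been answered. Bayati and Montanari [4] found its limiting risk. Risk estimation and debiasing with $p\asymp n$ were developed in [3, 5, 10, 14, 15], and debiasing for very sparse signals in [18]. For the Dantzig selector, limit laws are known for fixed $p$ [11], but we know of no published counterpart of these results for $p\asymp n$.

There are two obstacles. The Lagrangian of (2) contains the indefinite term $u^T\Phi^T\Phi\gamma$, whereas Gaussian min-max comparisons [17, 21] concern objectives linear in $\Phi$. Also, (2) has no curvature, so the usual stability arguments are unavailable.

The present paper answers both questions. The limit is described by a problem in the plane. Let $a,b,c>0$, $A=\begin{pmatrix}a&b\\-c&a\end{pmatrix}$ and $\Delta=\det A$. For $Y\in\mathbb R^2$, the system

$$A\left(Y-\binom{\gamma}{u}\right)=\binom{\lambda t}{-s},\qquad s\in\partial|\gamma|,\quad t\in\partial|u|\tag{4}$$

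has a unique solution. With clip denoting projection onto $[-1,1]$,

$$\gamma=\big(Y_1-U(Y_2)\big)_+-\big(-Y_1-U(-Y_2)\big)_+,\qquad U(Y_2)=\frac b\Delta+\frac{a\lambda}\Delta\,\mathrm{clip}\Big(\frac{a+\Delta Y_2}{c\lambda}\Big).\tag{5}$$

This is soft thresholding of $Y_1$ with a window that is shifted by $Y_2$.

Given a random variable $B$, let $\zeta\sim N(0,Q)$ in $\mathbb R^2$ be independent of $B$. Solve (4) at $Y=Be_1+\zeta$, and put $x=(\gamma-B,u)^T$. Consider the equations

$$Q=\sigma^2e_1e_1^T+\kappa\,Exx^T,\qquad(\mathrm{Id}-A)Q=\kappa\,Ex\zeta^T.\tag{6}$$

**Theorem 1** *Let $\Phi$ have independent $N(0,1/n)$ entries, independent of $z$. Fix $\sigma,\lambda>0$ and let $p/n\to\kappa\in(0,\infty)$. Suppose $\|\beta\|_2^2/p$ is bounded and the empirical distribution of the $\beta_j$ converges weakly to the law of $B$.*

*Then (6) has exactly one solution with $a,b,c>0$ and $Q$ positive definite. In probability, the empirical distribution of the pairs $(\beta_j,\hat\beta_j)$ converges weakly to the law of $(B,\gamma)$, and*

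$$\frac1n\|\hat\beta-\beta\|_2^2\to Q_{11}-\sigma^2,\qquad\frac1n|\mathrm{supp}(\hat\beta)|\to1-a.$$

Our second main result, Theorem 2, holds at finite $n$ and allows correlated columns. It constructs from the data an adjusted residual $w$ whose length gives the error of $\hat\beta$ and which makes $\hat\beta$ Gaussian after one correction step. In contrast with the Lasso, $w$ involves a second vector besides the residual, obtained from the dual program.

The proofs use the Kac–Rice method [2], which was applied to convex risk minimization in [1]. Changes of variables in optimality conditions appear in [20] for the Lasso and in [19] for perceptron linear programs. What is new here is the comparison with a family of Gaussian models indexed by a nonsymmetric $2\times2$ matrix, together with a choice of that matrix which removes the exponential loss.

Section 2 sets up the primal-dual pair. Section 3 gives the Domination Inequality and Theorem 2. Theorem 1 is proved in Section 4, and Section 5 discusses the results. The Appendix contains the proofs of Lemmas 1–3.

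## 2 Preliminaries

From now on the rows of $\Phi$ are independent $N(0,\Sigma/n)$ vectors, independent of $z$, and we assume:

**(A)** The numbers $p/n,\sigma,\lambda$ and the eigenvalues of $\Sigma$ lie in $[1/K,K]$, and $\|\beta\|_2^2\le Kp$.

Constants $C$ and those implicit in $O(\cdot)$ depend only on $K$, and $n$ is large in terms of $K$. For vectors and matrices, $O(\cdot)$ refers to the Euclidean or Frobenius norm. We write $\|\cdot\|$ for the operator norm, set $0^0=1$, and put $\epsilon_n=\sqrt{\log n/n}$.

The dual of (2) is

$$\hat u=\arg\max\{y^T\Phi u-\lambda\|u\|_1:\ \|\Phi^T\Phi u\|_\infty\le1\}.$$

Both programs have solutions, since a least squares solution is feasible for (2). With $r=y-\Phi\hat\beta$ and $v=\Phi\hat u$, the optimality conditions are

$$\Phi^Tr=\lambda t,\qquad\Phi^Tv=s,\qquad t\in\partial\|\hat u\|_1,\qquad s\in\partial\|\hat\beta\|_1.\tag{7}$$

They imply

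$$r^Tv=\lambda\|\hat u\|_1,\qquad\|v\|_2^2\le\|\hat u\|_1,\qquad y^Tv=\|\hat\beta\|_1+\lambda\|\hat u\|_1.\tag{8}$$

Let $J=\mathrm{supp}(\hat\beta)$ and $I=\mathrm{supp}(\hat u)$. Uniqueness of $\hat\beta$ in the next lemma is also proved in [11].

**Lemma 1** *Almost surely, $\hat\beta$ and $\hat u$ are unique, $|I|=|J|\le n$, and $\Phi_I^T\Phi_J$ is invertible. Moreover $|t_i|<1$ for $i\notin I$ and $|s_j|<1$ for $j\notin J$.*

Put $d=|J|$. Let $\rho_1,\dots,\rho_d\in[0,1]$ be the singular values of $\Sigma_{II}^{-1/2}\Sigma_{IJ}\Sigma_{JJ}^{-1/2}$, and define

$$\hat a=1-\frac dn,\qquad L(\omega)=\omega^{n-d}\prod_{i=1}^d(1-\omega+\omega\rho_i^2).$$

Let $\hat\omega$ be the largest maximizer of $L$ on $[0,1]$. If $\Sigma=\mathrm{Id}$ and $d<n$, then

$$\hat\omega=\frac{n-d}{n-d+|J\setminus I|}.\tag{9}$$

It is convenient to treat the noise as one more column. Let $\Psi=(\sqrt n\,\Phi,\ z/\sigma)$, whose rows have covariance $\bar\Sigma=\mathrm{diag}(\Sigma,1)$. Set

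$$X=\begin{pmatrix}\hat\beta-\beta&\hat u\\-\sigma\sqrt n&0\end{pmatrix},\quad S=-\frac1n\Psi^T\Psi X,\quad Q=\frac1nX^T\bar\Sigma X,\quad M=-\frac1nX^TS.\tag{10}$$

For a matrix with $p+1$ rows, a superscript $\circ$ denotes its first $p$ rows, and a subscript $p+1$ denotes its last row, written as a column. Since $\Psi X=\sqrt n(-r,v)$,

$$S^\circ=(\lambda t,-s),\qquad M=\frac1n(r,-v)^T(r,-v),\qquad Q_{11}=\tau^2:=\sigma^2+\frac1n\|\Sigma^{1/2}(\hat\beta-\beta)\|_2^2.$$

**Lemma 2** *There is $C_0=C_0(K)$ such that the event $\mathcal E$ that all eigenvalues of $Q$ and $M$ lie in $(1/C_0,C_0)$ has probability at least $1-e^{-n/C}$.*

## 3 Domination Inequality, Error Estimation and Debiasing

### 3.1 The Domination Inequality

Call $A=\begin{pmatrix}a_1&b\\-c&a_2\end{pmatrix}$ *admissible* if $b>0$, $c>0$, $\det A>0$ and $\|A\|\le2C_0$. Put $\xi(A)=S+\bar\Sigma XA^T$. By (10),

$$\xi(A)^T\bar\Sigma^{-1}\xi(A)=S^T\bar\Sigma^{-1}S-n(AM+MA^T-AQA^T).\tag{11}$$

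On $\mathcal E$ define

$$H(A)=\operatorname{tr}A-\frac12\operatorname{tr}(M^{-1}AQA^T)-\frac12\log\frac{\det M}{\det Q}-1,$$

$$\Lambda(A)=nH(A)+\sum_{i=1}^d\log(bc+a_1a_2\rho_i^2)-\log D,\qquad D=e^{-2d}\,\hat a^{-2(n-d)}L(\hat\omega).$$

The logarithms are well defined, because

$$bc+a_1a_2\rho_i^2=\rho_i^2\det A+(1-\rho_i^2)bc.\tag{12}$$

Let $\tilde M$ be $M$ with its entries rounded to multiples of $1/n$, and put $G(A)=\Sigma^{-1/2}\xi(A)^\circ\tilde M^{-1/2}$. Throughout, $Z$ is a $p\times2$ matrix with independent $N(0,1)$ entries.

**Lemma 3 (Domination Inequality)** *For every nonrandom admissible $A$ and every Borel function $f\ge0$,*

$$E\Big[f(G(A))\exp\Big\{\Lambda(A)+\tfrac12\|M^{-1/2}\xi(A)_{p+1}\|_2^2\Big\};\ \mathcal E\Big]\le n^C\,Ef(Z).\tag{13}$$

The proof is in Appendix A-1.

**Remark 1** We use (13) in two ways. With $f=1$, it shows that $\Lambda$ is unlikely to exceed $C\log n$. With $f$ an indicator, it shows that $G(A)$ avoids sets of very small Gaussian measure whenever $\Lambda(A)$ is bounded below.

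### 3.2 Gaussian Approximation of the Primal-Dual Pair

The following deterministic fact makes Lemma 3 useful.

**Lemma 4** *On $\mathcal E$, put $\Delta=(\det M/\det Q)^{1/2}$ and $\omega=(1-1/n)\hat\omega$. There is an admissible $A_*$ with $\|A_*\|\le C_0$ and*

$$A_*QA_*^T=M,\quad\det A_*=\Delta,\quad\operatorname{tr}A_*=2\sqrt{\omega\Delta},\quad bc\ge\Delta/n,\quad\Lambda(A_*)\ge-2.$$

*Proof.* Let $N=(Q^{-1/2}MQ^{-1/2})^{1/2}$. Then $\det N=\Delta$ and $\operatorname{tr}N\ge2\sqrt\Delta$. Choose $\theta\in(0,\pi/2]$ with $\operatorname{tr}N\cos\theta=2\sqrt{\omega\Delta}$. Let $T_\theta$ be the clockwise rotation by $\theta$, and set $A_*=Q^{1/2}NT_\theta Q^{-1/2}$. The three equalities follow, and the first gives $\|A_*\|\le C_0$.

As $\omega<1$, the matrix $NT_\theta$ has no real eigenvector. Hence $\det(x,NT_\theta x)$ has constant sign for $x\ne0$. Its values at $e_1$ and $e_2$ add up to $-\operatorname{tr}N\sin\theta$, so the sign is negative. Conjugation by $Q^{1/2}$ preserves this property. Evaluating $\det(x,A_*x)$ at $e_1$ and $e_2$ gives $c>0$ and $b>0$.

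Put $a=\sqrt{\omega\Delta}=(a_1+a_2)/2$. Then $bc=\Delta-a_1a_2\ge(1-\omega)\Delta\ge\Delta/n$. So (12) is at least $\Delta(1-\omega+\omega\rho_i^2)$. Also $H(A_*)=2a-2-\log\Delta$. Substituting, we get

$$\Lambda(A_*)\ge2n\Big(a-\hat a-\hat a\log\frac a{\hat a}\Big)+\log\frac{L(\omega)}{L(\hat\omega)},$$

where $\hat a\log(a/\hat a)$ is read as zero if $d=n$. The first term is nonnegative. The second is at least $n\log(1-1/n)\ge-2$. ■

In the rest of Section 3, $a_1,a_2,b,c$ are the entries of $A_*$, and $a=(a_1+a_2)/2$. Write $Q=R^TR$ with $R$ upper triangular with positive diagonal, so that $R_{11}=\tau$.

**Lemma 5** *The matrix $Z$ can be constructed on an enlarged probability space so that, with probability $1-O(n^{-3})$, the event $\mathcal E$ holds and*

$$a_1,a_2=\hat a+O(\epsilon_n),\qquad\hat a\ge1/C,\qquad\xi(A_*)_{p+1}=O(\sqrt{\log n}),\tag{14}$$

$$\hat\zeta:=X^\circ+\Sigma^{-1}S^\circ A_*^{-T}=\Sigma^{-1/2}ZR+O(\sqrt{\log n}).\tag{15}$$

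*Proof.* Let $\mathcal N$ be the set of admissible matrices whose entries are multiples of $n^{-3}$. Apply (13) with $f=1$, Markov's inequality and a union bound. With probability $1-O(n^{-3})$, the event $\mathcal E$ holds and

$$\Lambda(A)+\tfrac12\|M^{-1/2}\xi(A)_{p+1}\|_2^2\le C\log n\quad\text{for all }A\in\mathcal N.\tag{16}$$

Each matrix used below has $b,c>0$, $bc\ge1/(Cn)$, determinant at least $1/C$ and norm at most $3C_0/2$. Its rounding therefore lies in $\mathcal N$. By (12), rounding changes $\Lambda$ by at most 1, and it changes $\xi$ by $O(1)$. So $\Lambda\le C\log n$ at each of these matrices. Since $\Lambda(A_*)\ge-2$, (16) also gives the last claim in (14).

Multiply row $i$ of $A_*$ by $1+\eta$, where $\eta=\pm\epsilon_n$. The trace increases by $\eta a_i$, and the sum of logarithms by $d\log(1+\eta)$. As $A_*QA_*^T=M$, the term $\frac12\operatorname{tr}(M^{-1}AQA^T)$ increases by $\eta+O(\eta^2)$. Thus

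$$n\eta(a_i-\hat a)-Cn\eta^2\le C\log n,$$

which gives $a_i=\hat a+O(\epsilon_n)$.

Next replace $A_*$ by $A_*+\epsilon_n\mathrm{Id}$. The sum of logarithms does not decrease, because $a\ge0$. Since $\operatorname{tr}(M^{-1}A_*Q)=\operatorname{tr}A_*^{-1}=2a/\Delta$, we obtain

$$2n\epsilon_n(1-a/\Delta)-Cn\epsilon_n^2\le C\log n.$$

Hence $a\ge\Delta/2\ge1/C$, and (14) follows.

For (15), note that $V=M^{1/2}A_*^{-T}R^{-1}$ is orthogonal. Let $\tilde V$ be a nearest point to $V$ in a fixed $1/n$-net of the orthogonal group of size $O(n)$, and let $\tilde A\in\mathcal N$ be the rounding of $A_*$. Put $G_*=G(\tilde A)\tilde V$ on $\mathcal E$, and $G_*=0$ elsewhere. On $\mathcal E$ we have $\xi(A_*)^\circ=O(\sqrt n)$, so $G_*=\Sigma^{1/2}\hat\zeta R^{-1}+O(1)$.

Since $\Lambda(\tilde A)\ge-3$, summing (13) over both nets gives

$$P(G_*\in F,\ \mathcal E)\le n^CP(Z\in F)\quad\text{for every closed set }F.$$

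If $P(Z\in F)\ge n^{-C-3}$, Gaussian concentration shows that the $C'\sqrt{\log n}$-neighborhood $F'$ of $F$ satisfies $P(Z\in F')\ge1-n^{-3}$. So for every closed $F$,

$$P(G_*\in F)\le P(Z\in F')+2n^{-3}.$$

By Strassen's theorem [16], this condition yields a coupling with $P(\|G_*-Z\|_F>C'\sqrt{\log n})\le2n^{-3}$. This proves (15). ■

### 3.3 Error Estimation and Debiasing

The matrix $A_*$ depends on the unknown $\beta$, but the part of it that we need can be estimated. Suppose $\Sigma$ is known and, as in [7], so is $\sigma$. Define

$$\hat b=\frac{(2\hat a-1+p/n)\|r\|_2^2-n\sigma^2\hat a^2-\|\Sigma^{-1/2}\Phi^Tr\|_2^2}{2\,r^Tv},\qquad w=\frac{\hat\omega}{\hat a^2}\,(\hat a\,r+\hat b\,v).$$

**Theorem 2** *Assume (A). On an enlarged probability space there is $Z_1\sim N(0,\mathrm{Id}_p)$ such that, with probability at least $1-n^{-2}$, the vector $w$ is well defined and*

$$\Big|\frac1n\|w\|_2^2-\sigma^2-\frac1n\|\Sigma^{1/2}(\hat\beta-\beta)\|_2^2\Big|\le C\sqrt{\frac{\log n}n},\tag{17}$$

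$$\big\|\hat\beta+\Sigma^{-1}\Phi^Tw-\beta-\tau\,\Sigma^{-1/2}Z_1\big\|_2\le C\sqrt{\log n}.\tag{18}$$

*Proof.* Work on the event of Lemma 5. At a further cost $O(n^{-3})$ in probability, assume $\|\Phi\|\le C$ and $Z^TZ=p\,\mathrm{Id}+O(n\epsilon_n)$.

Take $A=A_*$ in (11). Since $\xi(A_*)^\circ=\Sigma\hat\zeta A_*^T$, (14) and (15) show that the left side is $pM+O(n\epsilon_n)$. Also $S_{p+1,1}=a_1\sigma\sqrt n+O(\sqrt{\log n})$ by (14). The $(1,1)$ entry of (11) therefore reads

$$\frac pn\|r\|_2^2=\|\Sigma^{-1/2}\Phi^Tr\|_2^2+n\sigma^2a_1^2-(2a_1-1)\|r\|_2^2+2b\,r^Tv+O(n\epsilon_n).$$

By (8), $r^Tv\ge\lambda nM_{22}\ge n/C$. Hence $\hat b=b+O(\epsilon_n)$. Moreover $1/\Delta=\omega/a^2=\hat\omega/\hat a^2+O(\epsilon_n)$. Consequently

$$w_*:=(r,-v)A_*^{-T}e_1=\frac{a_2r+bv}\Delta\qquad\text{satisfies}\qquad w-w_*=O(\sqrt{\log n}).$$

Now $\|w_*\|_2^2/n=(A_*^{-1}MA_*^{-T})_{11}=\tau^2$, which gives (17). The first column of $\hat\zeta$ is $\hat\beta-\beta+\Sigma^{-1}\Phi^Tw_*$. So (15) gives (18), with $Z_1$ the first column of $Z$. ■

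**Remark 2** The Gaussian term in (18) has norm of order $\sqrt n$. By (17), $\tau$ can be replaced there by the statistic $\|w\|_2/\sqrt n$. Setting $\hat\omega=1$ and $\hat b=0$ in the formula for $w$ gives the degrees-of-freedom correction $r/\hat a$ used for the Lasso [14, 15].

**Remark 3** Theorem 2 also provides a tuning rule. Among at most $n$ fixed values of $\lambda$ in $[1/K,K]$, choose the one that minimizes $\|w\|_2$. With probability at least $1-1/n$, its loss $\|\Sigma^{1/2}(\hat\beta-\beta)\|_2^2/n$ is within $C\epsilon_n$ of the smallest loss among them.

## 4 Designs with Independent Entries

We now prove Theorem 1. System (4) is equivalent to

$$Y_1=\gamma+\frac{a\lambda t+bs}\Delta,\qquad Y_2=u+\frac{c\lambda t-as}\Delta,\qquad s\in\partial|\gamma|,\quad t\in\partial|u|.\tag{19}$$

Given $s$, the second equation determines $u$ and $t=\mathrm{clip}((as+\Delta Y_2)/(c\lambda))$. Then $a\lambda t+bs$ is continuous and strictly increasing in $s$, so the first equation determines $\gamma$ and $s$. This gives (5).

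The solution is continuous and piecewise affine in $Y$, and $x-\zeta$ is bounded. As $\partial\gamma/\partial Y_1$ is the indicator of $\gamma\ne0$, Gaussian integration by parts in (6) yields

$$1-a=\kappa P(\gamma\ne0).\tag{20}$$

**Lemma 6** *System (6) has at most one solution with $a,b,c>0$ and $Q$ positive definite.*

*Proof.* Let $(A,Q)$ and $(A',Q')$ be solutions. Take $(\zeta,\zeta')$ jointly Gaussian and independent of $B$, with covariances $Q,Q'$ and $E\zeta\zeta'^T=\Gamma$. The possible values of $\Gamma$ form a compact convex set. By the first equation in (6), the continuous map $\Gamma\mapsto\sigma^2e_1e_1^T+\kappa Exx'^T$ sends this set into itself. Choose a fixed point by Brouwer's theorem.

Since $E(\zeta\mid\zeta',B)=\Gamma Q'^{-1}\zeta'$, the second equation in (6) gives $\kappa E\zeta x'^T=\Gamma(\mathrm{Id}-A')^T$. Thus $g=A(\zeta-x)=(\lambda t,-s)^T$ satisfies

$$\kappa Egx'^T=\sigma^2Ae_1e_1^T-A\Gamma A'^T.$$

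Combining this with the three analogous identities, we find

$$\kappa E(g-g')(x-x')^T=A\Gamma A'^T+A'\Gamma^TA^T-AQA^T-A'Q'A'^T.$$

The right side is symmetric. The off-diagonal entries on the left are $\kappa\lambda E(t-t')(u-u')$ and $-\kappa E(s-s')(\gamma-\gamma')$. Both products are nonnegative, by monotonicity of the subdifferential. Hence both vanish almost surely.

The events $\{|s|=1,\gamma=0\}$ and $\{|t|=1,u=0\}$ confine $Y$ to finitely many lines, so they are null, as are their primed versions. It follows that $(\gamma,u)$ and $(\gamma',u')$ have the same signs almost surely.

Fix a value of $B$ for which this holds, and put $W=AY$ and $W'=A'Y'$. By (4), $\gamma=u=0$ exactly when $W$ lies in the rectangle $[-\lambda,\lambda]\times[-1,1]$, and likewise for $W'$. So, with positive probability, the Gaussian conditional law of $W'$ given $W$ has bounded support. Hence $W'$ is an affine function of $W$. This function is invertible, because $W'$ is nondegenerate.

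For $s,t\in\{\pm1\}$, the event $\{s\gamma>0,\ tu>0\}$ says that $W$ lies in the open cone with apex $(\lambda t,-s)$ spanned by $sAe_1$ and $tAe_2$. The affine function maps each such cone onto its primed version. It therefore fixes the four corners of the rectangle, so $W'=W$ and the cones coincide. Thus $A^{-1}A'$ preserves each quadrant and is diagonal. By (20), $a=a'$. Hence $A=A'$, $\zeta=\zeta'$ and $Q=Q'$. ■

*Proof of Theorem 1.* Here $\Sigma=\mathrm{Id}$. Write $Q_n$ for the matrix $Q$ in (10). By (10) and Lemma 4, $X^T\xi(A_*)A_*^{-T}=n(\mathrm{Id}-A_*)Q_n$. On the event of Lemma 5 we therefore have

$$Q_n=\sigma^2e_1e_1^T+\frac1nX^{\circ T}X^\circ,\qquad(\mathrm{Id}-A_*)Q_n=\frac1nX^{\circ T}\hat\zeta+O(\epsilon_n).\tag{21}$$

From any subsequence extract another along which, almost surely, that event eventually holds, $\|Z\|_F^2/p\to2$, and the empirical law of $(\beta_j,Z_{j1},Z_{j2})$ converges to the product of the law of $B$ and $N(0,\mathrm{Id}_2)$. Fix such an outcome.

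The rows of $X^\circ-\hat\zeta$ are bounded. So along a further subsequence, $(A_*,Q_n)\to(A,Q)$ and the empirical law of $(\beta_j,\hat\zeta_j,\hat\beta_j,\hat u_j,s_j,t_j)$ converges to that of some $(B,\zeta,\gamma,u,s,t)$. The limit has the following properties.

- By (14) and Lemma 2, $A$ has equal diagonal entries $a>0$, $b,c\ge0$, and $Q$ is positive definite.
- By (15), $\zeta\sim N(0,Q)$ is independent of $B$, and the closed relations (19) hold at $Y=Be_1+\zeta$.
- The squared row norms of $\hat\zeta$ and $X^\circ$ are uniformly integrable, so (21) gives (6).

It remains to show that $b,c>0$. Let $\eta=Q^{-1}\zeta$. Then $\eta_1$ is a positive multiple of $\zeta_1-E(\zeta_1\mid\zeta_2)$, and similarly for $\eta_2$. By (6),

$$c=\kappa Eu\eta_1,\qquad b=-\kappa E(\gamma-B)\eta_2.$$

Suppose $c=0$. Then (19) gives $u=\zeta_2+s/a$, so $Es\eta_1=0$. Compare two solutions of (19) with the same $Y_2$ and with $s<s'$. They satisfy $u<u'$, $t\le t'$ and $\gamma\le\gamma'$, hence $Y_1\le Y_1'$. So, given $(B,\zeta_2)$, the variable $s$ is almost surely a nondecreasing function of $\zeta_1$. It equals $\pm1$ when $\pm\zeta_1$ is large. This forces $Es\eta_1>0$, a contradiction.

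Suppose $b=0$. Then $\gamma-B=\zeta_1-\lambda t/a$, so $Et\eta_2=0$. For fixed $Y_1$, the inequality $t<t'$ implies $\gamma>\gamma'$, $s\ge s'$ and $u\le u'$, hence $Y_2\le Y_2'$. As before, $Et\eta_2>0$, a contradiction.

Thus every limit point solves (6) with $a,b,c>0$. This proves existence, and by Lemma 6 all limit points agree. The stated limits follow, since $(Q_n)_{11}=\sigma^2+\|\hat\beta-\beta\|_2^2/n$ and $\hat a\to a$. ■

## 5 Discussions

The solution of (2) is determined by the square matrix $\Phi_I^T\Phi_J$. Its block on $I\cap J$ is controlled by the restricted isometry constant. Its block on $(I\setminus J)\times(J\setminus I)$ is bounded by the restricted orthogonality constant, but only from above. Arguments leading to (3) treat inner products between disjoint sets of columns as errors. In the exact theory they contribute at leading order. Indeed, under the assumptions of Theorem 1, $\hat\omega\to a^2/\Delta$, and (9) gives

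$$|J\setminus I|/n\to bc/a>0.$$

So for every $\lambda>0$, a positive fraction of the selected columns do not have maximal correlation with the residual. Such behavior was observed in examples in [13], and it cannot occur for the Lasso. Likewise $\hat b\to b>0$, so the dual term in $w$ does not vanish in the limit.

Our results complement (3) and do not contain it. They require Gaussian rows and bounded $p/n$ and $\lambda$, whereas (3) applies to deterministic matrices and to $p\gg n$. The deterministic limit is proved only for $\Sigma=\mathrm{Id}$. Extending it to correlated designs, and to the Bernoulli matrices also considered in [7], requires further arguments.

## APPENDIX

### A-1 Proof of the Domination Inequality (Lemma 3)

A *configuration* is a tuple $\chi=(\gamma,u,s,t)$ with $s\in\partial\|\gamma\|_1$ and $t\in\partial\|u\|_1$. A *cell* is obtained by fixing the supports $J$ of $\gamma$ and $I$ of $u$, with $1\le|I|=|J|=d\le n$, fixing the signs $s_J,t_I$, and requiring all other entries of $s,t$ to lie in $(-1,1)$. A cell is an open subset of $\mathbb R^{2p}$ in the coordinates $(\gamma_J,u_I,s_{J^c},\lambda t_{I^c})$. On $\mathcal E$ we have $\hat u\neq0$, so by Lemma 1 the optimal configuration $\hat\chi$ lies in a cell almost surely.

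For any $\chi$, define $X,S,Q,M$ by (10) with $(\gamma,u)$ in place of $(\hat\beta,\hat u)$. For fixed $\chi$, the matrices $X$ and $Q$ are nonrandom.

**Step 1: the determinant.** We show that for fixed $I,J$,

$$E\det(\Phi_I^T\Phi_J)^2\le n^CD\det\Sigma_{II}\det\Sigma_{JJ}.\tag{22}$$

Exact formulas for such moments are in [12]. We derive the bound directly.

Multiply $\sqrt n\,\Phi_I\Sigma_{II}^{-1/2}$ and $\sqrt n\,\Phi_J\Sigma_{JJ}^{-1/2}$ on the right by suitable orthogonal matrices. They become $U$ and $V$, with columns $U_i$ and $V_i=\rho_iU_i+(1-\rho_i^2)^{1/2}U_i'$, where the $U_i,U_i'$ are independent $N(0,\mathrm{Id}_n)$ vectors.

Expand $\det(U^TV)$ according to the set $T$ of columns in which $U_i'$ is chosen. The terms are orthogonal in $L^2$, as one sees by changing the sign of a $U_i'$. Let $l=|T|$ and $m=d-l$. Apply Gram–Schmidt to $U$, taking the columns outside $T$ first. The resulting lengths $\ell_i$ are independent, and $\ell_i^2$ is chi-squared with $n-i+1$ degrees of freedom. The determinant in term $T$ is $\prod_{i\le d}\ell_i\prod_{i\le m}\ell_i$ times an independent $l\times l$ standard Gaussian determinant. Its second moment is

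$$\frac{n!}{(n-d)!}\,\frac{(n+2)!}{(n+2-m)!}\,l!\le(n+2)^3\Big(\frac{n!}{(n-d)!}\Big)^2\int_0^1\omega^{n-d}(1-\omega)^l\,d\omega.$$

Summing with the weights $\prod_{i\notin T}\rho_i^2\prod_{i\in T}(1-\rho_i^2)$ turns the integrand into $L(\omega)\le L(\hat\omega)$. Stirling's formula gives $n!/((n-d)!\,n^d)\le e\sqrt n\,e^{-d}\hat a^{-(n-d)}$, and (22) follows.

**Step 2: the density of $S$.** Fix $\chi$, and consider only values at which $Q$ and $M$ have eigenvalues in $(1/C_0,C_0)$. Let $\Psi_0=\Psi\bar\Sigma^{-1/2}$, a standard Gaussian matrix. Write $\bar\Sigma^{1/2}X=\sqrt n\,O_1Q^{1/2}$, and complete $O_1$ to an orthogonal matrix $(O_1,O_2)$. Then

$$\bar\Sigma^{-1/2}S=-\sqrt n\,O_1Q^{-1/2}M+O_2T.\tag{23}$$

Here $nM$ is Wishart with $n$ degrees of freedom and scale $Q$. Given $\Psi_0O_1$, the $p-1$ rows of $T$ are independent $N(0,M)$ vectors. The density of $M$ is

$$\frac{n^n}{4\pi(n-2)!}\,\frac{(\det M)^{(n-3)/2}}{(\det Q)^{n/2}}\,e^{-n\operatorname{tr}(Q^{-1}M)/2}.$$

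Also, (23) gives $S^T\bar\Sigma^{-1}S=nMQ^{-1}M+T^TT$.

The map (23) parametrizes the hyperplane on which $X^TS$ is symmetric. It is an isometry in $T$, and in the three orthogonal directions of $M$ it changes volume by a factor between $n^{-C}$ and $n^C$. The unit normal of the hyperplane has $(p+1,2)$ entry of modulus $\sigma/\sqrt{\operatorname{tr}Q}\ge1/C$. So deleting that entry changes volume by a bounded factor.

Put $\nu=S_{p+1,1}$. It follows that $(S^\circ,\nu)$ determines $S$ and has density at most $n^Cq$, where

$$q=\frac{e^n(\det M/\det Q)^{n/2}}{(2\pi)^p\det\Sigma\,(\det M)^{p/2}}\exp\Big\{-\frac12\operatorname{tr}(M^{-1}S^T\bar\Sigma^{-1}S)\Big\}.$$

Let $\varphi_M$ be the density of $\Sigma^{1/2}ZM^{1/2}$, and write $\xi=\xi(A)$. By (11),

$$q=\varphi_M(\xi^\circ)\exp\Big\{-nH(A)-\tfrac12\|M^{-1/2}\xi_{p+1}\|_2^2\Big\}.\tag{24}$$

If $S^\circ=O(\sqrt n)$, then $X^TS=-nM$ shows that $S$, $\nu$ and $\xi$ are also $O(\sqrt n)$.

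**Step 3: conditioning.** At such values of $S$ we claim that

$$E\big[\det(\Phi_I^T\Phi_J)^2\mid S\big]\le n^C\,E\det(\Phi_I^T\Phi_J)^2.\tag{25}$$

Condition also on $\Psi_0O_1$. Rotate $\mathbb R^n$ so that this matrix is supported on its first two rows; the rotation changes neither $S$ nor the determinant. The conditioning then fixes the first two rows and the first two columns of $\Psi_0(O_1,O_2)$, at values of size $O(\sqrt n)$. The other entries remain independent standard normal.

Call the fixed entries $g$. Changing $g$ perturbs $\Phi$ by a matrix of rank at most 4. By the Cauchy–Binet formula, the determinant has degree at most 8 in $g$. Expand it as $\sum_{|\alpha|\le8}h_\alpha(g)f_\alpha$, where the $h_\alpha$ are orthonormal Hermite polynomials and the $f_\alpha$ depend on the other entries. By Cauchy–Schwarz, the conditional second moment is at most $\sum_\alpha h_\alpha(g)^2\cdot\sum_\alpha Ef_\alpha^2$. The first factor is at most $n^C$, and the second is the unconditional second moment. This proves (25).

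**Step 4: the Kac–Rice bound.** On a fixed cell, (7) says that the affine map $F(\chi)=S(\chi)^\circ-(\lambda t,-s)$ vanishes. The Jacobian of $F$ has modulus $\det(\Phi_I^T\Phi_J)^2$.

Let $\Omega$ be the open set of pairs $(\chi,\nu)$ such that $\chi$ is in the cell and $Q,M$ have eigenvalues in $(1/C_0,C_0)$, where $M$ is computed from $\nu$ and $S^\circ=(\lambda t,-s)$. Let $\psi\ge0$ be continuous with compact support in $\Omega$, and let $V_\epsilon$ be the volume of the $\epsilon$-ball in $\mathbb R^{2p}$. When $\hat\chi$ lies in the cell,

$$\psi(\hat\chi,\nu(\hat\chi))=\lim_{\epsilon\to0}\frac1{V_\epsilon}\int\psi(\chi,\nu(\chi))\det(\Phi_I^T\Phi_J)^2\,\mathbb I\{\|F(\chi)\|_F<\epsilon\}\,d\chi.$$

Take expectations, and use Fatou's lemma, Fubini's theorem, Steps 1–3 and the continuity of $q$. We conclude that on $\Omega$ the pair $(\hat\chi,\nu(\hat\chi))$ has density at most

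$$n^CD\det\Sigma_{II}\det\Sigma_{JJ}\cdot q,\tag{26}$$

with $q$ evaluated at $S^\circ=(\lambda t,-s)$.

**Step 5: change of variables.** At $S^\circ=(\lambda t,-s)$, the columns of $\xi^\circ$ are

$$\lambda t+\Sigma\big(a_1(\gamma-\beta)+bu\big)\qquad\text{and}\qquad-s+\Sigma\big(a_2u-c(\gamma-\beta)\big).$$

The map $\chi\mapsto\xi^\circ$ is injective on the set of all configurations. To see this, suppose two configurations have the same image, and put $g_1=\Sigma^{1/2}(\gamma-\gamma')$ and $g_2=\Sigma^{1/2}(u-u')$. Pair the first column with $u-u'$ and the second with $\gamma-\gamma'$. Monotonicity of the subdifferential gives

$$b\|g_2\|_2^2\le-a_1g_1^Tg_2,\qquad c\|g_1\|_2^2\le a_2g_1^Tg_2.$$

If $g_1^Tg_2\ne0$, multiplying these and using Cauchy–Schwarz gives $bc\le-a_1a_2$, contrary to $\det A>0$. So $g_1=g_2=0$, and the configurations coincide.

On a cell, the Jacobian of this map has modulus

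$$\mathcal J=\left|\det\begin{pmatrix}a_1\Sigma_{IJ}&b\Sigma_{II}\\-c\Sigma_{JJ}&a_2\Sigma_{JI}\end{pmatrix}\right|=\det\Sigma_{II}\det\Sigma_{JJ}\prod_{i=1}^d(bc+a_1a_2\rho_i^2).$$

By (24), (26) and the definition of $\Lambda$, the left side of (13) is at most

$$n^C\sum_{\text{cells}}\iint_\Omega f(\Sigma^{-1/2}\xi^\circ\tilde M^{-1/2})\,\varphi_M(\xi^\circ)\,\mathcal J\,d\chi\,d\nu.$$

Since $\xi^\circ=O(\sqrt n)$ and $M-\tilde M=O(1/n)$, we have $\varphi_M(\xi^\circ)\le C\varphi_{\tilde M}(\xi^\circ)$. Bound the integrand by its sum over the $O(n^3)$ possible values of $\tilde M$. Then integrate out $\nu$, which ranges over an interval of length $O(\sqrt n)$. The images of the cells are disjoint. So for each value of $\tilde M$, the remaining integrals, summed over all cells, are at most $Ef(Z)$. ■

### A-2 Proof of Lemma 1

The pair $(\Phi,y)$ has a density, so a nonzero polynomial in it is almost surely nonzero. This applies to $\det(\Phi_T^T\Phi_{T'})$ whenever $|T|=|T'|\le n$. It also applies to $\det(\Phi_T^T,\varepsilon)$ for $|T|=n+1$ and any sign vector $\varepsilon$.

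For any optimal pair, let $I^+=\{i:|t_i|=1\}$ and $J^+=\{j:|s_j|=1\}$. The second fact and (7) give $|I^+|,|J^+|\le n$.

Suppose $|I^+|>|J|$, and take $T\subseteq I^+$ with $|T|=|J|+1$. By (7),

$$\det(\Phi_T^T\Phi_J,\ \Phi_T^Ty-\lambda t_T)=0.$$

For fixed $T,J,t_T$ this is a nonzero polynomial: setting a column $i\in T\setminus J$ of $\Phi$ to zero reduces it to $\pm\lambda\det(\Phi_{T\setminus\{i\}}^T\Phi_J)$. So almost surely $|I^+|\le|J|$. The same argument with $\det(\Phi_T^T\Phi_I,\ s_T)$ gives $|J^+|\le|I|$.

As $I\subseteq I^+$ and $J\subseteq J^+$, all four sets have the same size. Either member of an optimal pair therefore determines $I,J,s_J,t_I$, and then determines the other member through (7). Any primal solution and any dual solution form an optimal pair, so both are unique. ■

### A-3 Proof of Lemma 2

Each statement below holds with probability at least $1-e^{-n/C}$. Standard Gaussian singular value bounds and a union bound give $\|\Phi\|\le C$, $\|y\|_2\le C\sqrt n$, and $\|\Phi h\|_2\ge\|h\|_2/C$ for all $\lceil n/C\rceil$-sparse $h$. Removing the $k$ largest entries of a vector $h$ leaves $\ell_2$ norm at most $\|h\|_1/\sqrt k$. Hence

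$$\|h\|_2\le C\big(\|\Phi h\|_2+\|h\|_1/\sqrt n\big)\quad\text{for all }h.\tag{27}$$

**Upper bounds.** By (8), $\|\hat\beta\|_1+\lambda\|\hat u\|_1\le\|y\|_2\|\hat u\|_1^{1/2}$. So $\|\hat\beta\|_1$, $\|\hat u\|_1$ and $\|v\|_2^2$ are $O(n)$. From $\|r\|_2^2=y^Tr-\lambda t^T\hat\beta$ we get $r=O(\sqrt n)$. By (27), $\hat\beta$ and $\hat u$ are $O(\sqrt n)$. Thus $Q$ and $M$ are bounded, and it remains to bound their determinants below.

**Lower bound for $\det Q$.** Condition on $\Phi$ and fix $\gamma$. Each coordinate of $\Phi^T(y-\Phi\gamma)$ is normal with variance at least $1/C$. The distance from this vector to $[-\lambda,\lambda]^p$ therefore has mean at least $\sqrt n/C$. It is $C$-Lipschitz in $z$, so it exceeds $\sqrt n/C_1$ except with probability $e^{-n/C_1}$, for some constant $C_1$.

The vectors with $\|\gamma\|_1\le\epsilon n$ and $\|\gamma\|_2\le C\sqrt n$ lie within $\sqrt{\epsilon n}$ of $\lceil\epsilon n\rceil$-sparse vectors. They therefore have a $2\sqrt{\epsilon n}$-net of size $e^{C\epsilon\log(1/\epsilon)n}$. For a small constant $\epsilon$, a union bound shows that none of them is feasible for (2). So $\|\hat\beta\|_1\ge n/C$.

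By (8), $\|v\|_2\ge\sqrt n/C$, and so $\|\hat u\|_2\ge\sqrt n/C$. Hence $\det Q\ge\sigma^2Q_{22}\ge1/C$.

**Lower bound for $\det M$.** Write $r=\mu v+r^\perp$ with $r^\perp\perp v$, so that $\det M=\|v\|_2^2\|r^\perp\|_2^2/n^2$. By (8), $\mu\ge\lambda$. On the other hand,

$$\lambda\|\hat\beta\|_1\ge r^T\Phi\hat\beta=\mu\|\hat\beta\|_1+(r^\perp)^T\Phi\hat\beta,$$

so $\mu-\lambda\le C\|r^\perp\|_2/\sqrt n$. Thus $e=r-\lambda v$ satisfies $\|e\|_2\le C\|r^\perp\|_2$. It suffices to show that $\|e\|_2\ge\sqrt n/C$.

Let $\mathcal K$ be a centered ball of radius $C\sqrt n$, large enough to contain $\hat\beta$ and $\hat\beta+\lambda\hat u$. For $q\ge0$ define

$$\phi(q)=\min_{\gamma\in\mathcal K}\Big\{\frac q{\sqrt n}\|y-\Phi\gamma\|_2+\frac1n\|\gamma\|_1\Big\}.$$

We show that a small $e$ would create a corner in $\phi$, and then that $\phi$ has no corner.

Put $q_0=\|v\|_2/\sqrt n\in[1/C,C]$ and let $0<\eta<q_0$. Since $\|\Phi^Tv\|_\infty\le1$, we have $\phi(q_0)\ge y^Tv/n$. Use the trial point $\hat\beta+\lambda\hat u$ at $q_0+\eta$, and the trial point $\hat\beta$ at $q_0-\eta$. With (8), this gives

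$$\phi(q_0+\eta)+\phi(q_0-\eta)-2\phi(q_0)\le-\lambda q_0\eta+C\|e\|_2/\sqrt n.\tag{28}$$

We now use the convex Gaussian min-max theorem [17]. Let $\Psi_0,g,g'$ be standard Gaussian, let $x,w$ range over compact convex sets, and let $\psi$ be continuous and convex. Put

$$V=\min_x\max_w\{w^T\Psi_0x+\psi(x)\},\qquad\bar V=\min_x\max_w\{\|x\|_2\,g^Tw+\|w\|_2\,g'^Tx+\psi(x)\}.$$

The theorem states that $P(|V-m|>\epsilon)\le2P(|\bar V-m|\ge\epsilon)$ for all $m\in\mathbb R$ and $\epsilon>0$.

Take $\Psi_0=\Psi\bar\Sigma^{-1/2}$, $x=(\Sigma^{1/2}(\gamma-\beta)/\sqrt n,\,-\sigma)$ with $\gamma\in\mathcal K$, $\psi(x)=\|\gamma\|_1/n$ and $\|w\|_2\le q/\sqrt n$. Then $V=\phi(q)$, and $\bar V$ equals

$$\bar\phi(q)=\min_x\{qF(x)_++\psi(x)\},\qquad F(x)=\frac{\|g\|_2\|x\|_2+g'^Tx}{\sqrt n}.$$

For bounded $q$, $\bar\phi(q)$ is $C/\sqrt n$-Lipschitz in $(g,g')$. The functions $\phi$ and $\bar\phi$ are nondecreasing in $q$, and $E\bar\phi$ is $C$-Lipschitz. By Gaussian concentration on a finite grid, for any fixed $\epsilon>0$, both functions are within $\epsilon$ of $E\bar\phi$ on $[0,C]$.

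The vector $x$ is bounded and its last coordinate is $-\sigma$. So when $\sqrt n/2\le\|g\|_2\le2\sqrt n$ and $\|g'\|_2\le C\sqrt n$, the function $F$ is bounded, $C$-Lipschitz and $1/C$-strongly convex on its domain.

Let $x_\pm$ be minimizers for $\bar\phi(q\pm\eta)$, and put $f_\pm=F(x_\pm)_+$. At their midpoint,

$$F_+\le\frac{f_++f_-}2-\frac{(f_+-f_-)^2}C,$$

where $C$ is large enough that the right side is nonnegative. Using the midpoint as a trial point at $q\in[1/C,C]$ gives

$$\bar\phi(q+\eta)+\bar\phi(q-\eta)-2\bar\phi(q)\ge\eta(f_+-f_-)+\frac{2q}C(f_+-f_-)^2\ge-C\eta^2.$$

So the left side of (28) is at least $-C\eta^2-8\epsilon$. Choosing first $\eta$ and then $\epsilon$ as small constants yields $\|e\|_2\ge\sqrt n/C$. ■
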